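# Can sign-free quantum states have long-range conditional correlations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-range conditional correlations in a measurement distribution obstruct local neural representations of a quantum state. It has been proposed that non-negative amplitudes prevent such correlations, but general results have been confined to one dimension and to stabilizer states. We prove a bound in every dimension. For a sign-free lattice state with zero correlation length, the conditional mutual information between a typical site and the exterior of a ball of radius $R$ is $O(R^{-1/2}\log R)$. The same holds for sign-free area-law ground states whose gap survives a weak transverse field, whether or not the Hamiltonian is stoquastic. This establishes the infinite-volume, translation-invariant form of Hastings' conjecture that sign-free states with zero correlation length are coherent Gibbs states. Three counterexamples mark the limits of the result. One is a sign-free state prepared in depth two on an expander which, under a sparse learning-parity-with-noise assumption, no subexponential-size neural network approximates.

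## I. Introduction

A neural quantum state is a network that returns the amplitude $\psi(x)$ of a many-body state on input $x$ [1]. Yang, Soleimanifar, Bergamaschi and Preskill [2] related the size of such networks to the conditional mutual information (CMI) of the distribution $p(x)=|\psi(x)|^2$. They proposed two mechanisms that make the CMI decay. One is weak entanglement. The other is that the state is *sign-free*, meaning $\psi(x)\ge0$. They supported the second mechanism numerically and asked whether it applies to gapped sign-free Hamiltonians.

Without a sign condition there need be no decay. Measurements create long-range entanglement in cluster states and in certain random circuits of constant depth [3,4]. With a sign condition, the closest earlier results are the following.

- Hastings [5] proved decay for one-dimensional states with zero correlation length. He deduced that they are close to coherent Gibbs states and conjectured the same in higher dimensions.
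- Lin, Ye, Zou, Sang and Hsieh [6] proved that measurement-induced entanglement is at most the mutual information for sign-free stabilizer states. They also bounded it for a pair of qubits by a correlator that need not decay. They proposed that in any sign-free state it decays at least as fast as ordinary correlations.

We know of no earlier decay theorem for general sign-free wavefunctions in two or more dimensions. Our results are as follows.

**Result 1.** On a lattice of any dimension, single-site conditional correlations decay on average in every sign-free state with zero correlation length. In a sign-free ground state with sub-volume entanglement, they can persist only at a first-order transition.

This is Theorem 1, our main result, proved in Appendix B. The other results show what it depends on.

**Result 2.** There is a sign-free two-dimensional state with exponentially decaying mutual information whose conditional correlations do not decay at all (Theorem 2). This disproves the general proposal of [6].

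**Result 3.** On bounded-degree expanders, sign-free states of circuit depth two can have long-range conditional correlations. Under a cryptographic assumption, they have no subexponential-size neural approximation (Theorem 3).

**Result 4.** A nearest-neighbor stoquastic chain with a constant gap can have a CMI length of order $\log d$, where $d$ is the local dimension (Theorem 4).

Theorem 1 gives polynomial decay for a typical site. It does not give the exponential decay for large regions that is assumed in [2], and it does not give Hastings' conjecture with small global error. Those stronger statements remain open.

## II. Decay of conditional correlations

Consider $n$ qudits of dimension $d$ on a $D$-dimensional box or torus of side $L$. Distances are in the maximum norm and logarithms are natural. Fix a site $i$ and a set $\mathsf B\not\ni i$, and let $\mathsf C$ contain all remaining sites. Measuring $\mathsf B$ in the computational basis gives an outcome $z$ and leaves site $i$ in a state $\sigma^z$.

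**Definition 1.** Let
$$\varepsilon_i(\mathsf B)=1-\mathbb E_z\operatorname{tr}\big[(\sigma^z)^2\big].$$
Let $\varepsilon(R)$ be its average over $i$ when $\mathsf B$ consists of all other sites within distance $R$ of $i$. Let $I(R)$ be the same average of the classical CMI $I(i:\mathsf C|\mathsf B)$ of $p$.

Bene Watts, Gosset, Liu and Soleimanifar [3] say that measurement-induced entanglement is long-range when $\varepsilon$ stays bounded away from zero as $R$ grows. Lemma A.1 gives
$$I(R)\le\varepsilon(R)\log\frac{ed}{\varepsilon(R)}.\tag{1}$$

No site is traced out here, and this restriction is necessary. Take uniform bits $s_j$ on a ring, together with link bits $s_j\oplus s_{j+1}$. Their superposition is sign-free and has constant depth, but discarding the $s_j$ leaves a global parity constraint on the links (compare [7]).

### A. Non-negative amplitudes on a lattice

The bound involves two quantities. The first is the entanglement per site at scale $R$,
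$$s(R)=\min_{\mathcal P}\frac1n\sum_{W\in\mathcal P}S(\rho_W),$$
where $\mathcal P$ ranges over partitions of the lattice into blocks of diameter at most $R$. An area law gives $s(R)=O(1/R)$.

The second is the response to a transverse field. Put
$$P_i=|+\rangle\langle+|_i,\qquad |+\rangle=d^{-1/2}\sum_a|a\rangle,\qquad M=\sum_iP_i.$$
If $\psi$ is a ground state of $H$ and $\psi_h$ is a ground state of $H-hM$, define
$$m(h)=\frac1n\big(\langle\psi_h|M|\psi_h\rangle-\langle\psi|M|\psi\rangle\big)\ge0 .$$

**Theorem 1 (Decay of conditional correlations in sign-free states).** *Let $\psi(x)\ge0$ for all $x$, and let $1\le R\le L$.*

*(a) Suppose $\psi$ has zero correlation length, meaning that $\rho_{XY}=\rho_X\otimes\rho_Y$ whenever $\operatorname{dist}(X,Y)>\ell$. Then*
$$\varepsilon(R)\le C/\sqrt R,$$
*where $C$ depends only on $D$, $d$ and $\ell$.*

*(b) Suppose $\psi$ is a ground state of $H=\sum_XH_X$, where $|X|\le k$ and $\sum_{X\ni i}\|H_X\|\le g$ for all $i$. Then for every positive $s\ge s(R)$,*
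$$\varepsilon(R)\le d\,\big[m(\sqrt s)+(4+k+kg)\sqrt s\,\big].\tag{2}$$
*If $H-hM$ has a unique ground state with gap at least $\gamma$ for all $0\le h\le h_0$, then $m(h)\le kgh/\gamma^2$ on that interval.*

Part (a) covers every sign-free output of a constant-depth lattice circuit, with arbitrary gates, as well as sign-free topological fixed points.

In part (b), $H$ may have a sign problem, may be gapless, and may have summable power-law interactions. When $s(R)\to0$, Eq. (2) shows that conditional correlations can persist only if the transverse magnetization jumps at $h=0$ in the thermodynamic limit.

If the gap survives a weak field and the area law holds, we again get $\varepsilon(R)=O(R^{-1/2})$. For finite-range gapped Hamiltonians the area law is known in one dimension [8] and in two dimensions [9]. In any dimension it is preserved along gapped paths [10].

The proof compares $\psi$ with the state whose amplitudes on each block are the square roots of the classical marginal. If conditional correlations leave the blocks, the comparison state has extensively larger transverse magnetization. Because nothing in a sign-free state can cancel, this forces a fluctuation of $M$ in $\psi$ whose logarithmic cost is only the information shared between blocks. Under either hypothesis, such a fluctuation must cost a volume.

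### B. Local networks and coherent Gibbs states

The local energy in variational Monte Carlo depends on the state through amplitude ratios. Theorem 1 implies that single-site ratios are approximately local. Let $x^{i\to a}$ denote $x$ with its $i$th entry replaced by $a$.

**Corollary 1 (Local neural representation of amplitude ratios).** *For a sign-free state there are functions $r_{i,a}$, each reading only the sites within distance $R$ of $i$, such that*
$$\frac1n\sum_{i,a}\mathbb E_{x\sim p}\left|\frac{\psi(x^{i\to a})}{\psi(x)}-r_{i,a}(x)\right|\le d\sqrt{2\varepsilon(R)}.$$
*Each is computed by a network with one hidden layer of at most $d^{(2R+1)^D}$ units.*

When $\varepsilon(R)=O(R^{-1/2})$, error $\eta$ therefore needs a receptive field of radius $O(\eta^{-4})$, independent of $n$.

In a finite system every sign-free state equals $\sqrt p$. In infinite volume the corresponding statement is not automatic, because coherence can be lost to arbitrarily distant sites. The next corollary rules this out.

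**Corollary 2 (Coherent Gibbs form in every dimension).** *Let $\omega$ be a local limit of translation-invariant sign-free states on growing tori, all satisfying (a) with the same $\ell$. Let $\mu$ be its measurement distribution. Then for every finite cube $\mathsf A$ and all configurations $a,b$ on it,*
$$\omega\big(|a\rangle\langle b|_{\mathsf A}\big)=\mathbb E_{x\sim\mu}\sqrt{\mu(a\,|\,x_{\mathsf A^c})\,\mu(b\,|\,x_{\mathsf A^c})}.$$

Thus $\omega$ is exactly the coherent Gibbs state defined by its own classical conditional probabilities. In particular, computational-basis statistics on finite windows determine all of its local observables.

## III. Long-range conditional correlations

### A. Exponentially decaying correlations

One might expect part (a) to extend from zero correlation length to finite correlation length. It does not.

**Theorem 2.** *There are sign-free tensor network states on two-dimensional square grids, with fixed local and bond dimensions, such that:*

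1. *The quantum mutual information of any two regions satisfies $I(X:Y)\le\operatorname{poly}(n)\,e^{-c\operatorname{dist}(X,Y)}$, for a constant $c>0$.*
2. *For every interior site $i$ and every set $\mathsf B$ of other interior sites, $I(i:\mathsf C|\mathsf B)=8\log2$.*

The state records a random reversible circuit with its input and output, while hiding the internal wires. The proof is in Appendix C.

### B. Shallow circuits on expanders

Part (a) uses the lattice geometry to make $s(R)$ small. On expanders the conclusion fails, and so does efficient representation. For the latter claim we use a special case of the assumption of Applebaum, Damgård, Ishai, Nielsen and Zichron [11] on sparse matrices with large dual distance.

**Assumption (Sparse LPN).** Fix a prime $q$, a noise rate in $(0,1/2)$, and $\alpha>0$. Fix a support pattern with $O(n)$ rows and columns and at most eight entries per row. Suppose that in every nonempty set of at most $\alpha n$ rows, some column appears exactly once. Fill the pattern with independent uniform nonzero elements of $\mathbb F_q$ to obtain a matrix $Q$. Let $s$ be uniform, and let each entry of $e$ independently be uniform at the noise rate and zero otherwise. Then no circuit family of size $2^{o(n)}$ distinguishes $(Q,Qs+e)$ from $(Q,\text{uniform})$ with advantage $2^{-o(n)}$.

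**Theorem 3.** *There are a constant $\beta>0$ and sign-free states on bounded-degree graphs with $n$ vertices and fixed local dimension, with the following properties. Each is prepared by one gate on every edge followed by one gate on every vertex.*

1. *For any sets $\mathsf B_i\not\ni i$ of size at most $\beta n$, the average over $i$ of $I(i:\mathsf C_i|\mathsf B_i)$ is at least $1$.*
2. *Under the assumption, no state whose unnormalized amplitudes are computed by Boolean circuits of size $2^{o(n)}$ has overlap $2^{-o(n)}$ with these states.*

The second claim applies to finite-precision networks of any architecture. The lower bound of Gao and Duan [12] used states with complex amplitudes, whereas here there are no phases to represent. The proof is in Appendix D.

### C. Gapped stoquastic chains

A Hamiltonian is stoquastic if its off-diagonal matrix elements are non-positive. A spectral gap bounds the ordinary correlation length independently of the local dimension. It gives no such bound on the CMI length, even for stoquastic Hamiltonians.

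**Theorem 4.** *For every $L\ge2$ there is a frustration-free, nearest-neighbor, stoquastic Hamiltonian on $L+2$ qudits of dimension $d=2^{4L+1}$. Its interaction strength is bounded, and it has a unique ground state with a gap bounded below independently of $L$. If $\mathsf A$ and $\mathsf C$ are the end sites and $\mathsf B$ is the rest, then $I(\mathsf A:\mathsf C|\mathsf B)\ge L\log2$.*

This answers the dimension-independent version of the question in [2] negatively. It parallels the counterexamples to the generalized area law [5,13]. The proof is in Appendix E.

## IV. Outlook

*The rate of decay.* We have no evidence that $R^{-1/2}$ is optimal under hypothesis (a). Our argument charges the full boundary information to every block. An exponential bound would seem to require charging only the information that travels far.

*A gap without stability.* Suppose that the local dimension is fixed and that only $H$ itself is known to be gapped. For ground states with sub-volume entanglement, Eq. (2) confines any example with non-decaying $\varepsilon(R)$ to a first-order transition. We do not know whether such an example exists on a lattice.

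*States and Hamiltonians.* The states of Theorem 3 have gapped commuting parent Hamiltonians, because they have constant depth. Can a ground state of a stoquastic Hamiltonian be equally hard to represent?

## Appendix A: Preliminaries

Let $\psi\ge0$ and fix $i$ and $\mathsf B$. For an outcome $z$ on $\mathsf B$, write
$$\psi(a,z,c)=\sqrt{p(z)}\;v_a\,F_a(c),\qquad v_a=\sqrt{p(x_i=a\,|\,z)}.$$
Each $F_a$ is a non-negative unit vector on $\mathsf C$, chosen arbitrarily if $v_a=0$. With $G_{ab}=\langle F_a,F_b\rangle\in[0,1]$, we have
$$\sigma^z_{ab}=v_av_bG_{ab},\qquad 1-\operatorname{tr}\big[(\sigma^z)^2\big]=\sum_{a,b}v_a^2v_b^2(1-G_{ab}^2).\tag{3}$$
Define
$$\delta_i(\mathsf B)=\mathbb E_z\langle v|P_i|v\rangle-\langle\psi|P_i|\psi\rangle=\frac1d\,\mathbb E_z\sum_{a,b}v_av_b(1-G_{ab}).\tag{4}$$
Its non-negativity is a discrete version of the Hoffmann-Ostenhof inequality [14].

**Lemma A.1.** *The quantity $\varepsilon_i=\varepsilon_i(\mathsf B)$ does not increase when $\mathsf B$ grows. It satisfies $\varepsilon_i\le d\,\delta_i(\mathsf B)$ and $I(i:\mathsf C|\mathsf B)\le\varepsilon_i\log(ed/\varepsilon_i)$.*

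*Proof.* Measuring more sites writes $\sigma^z$ as an average of the new conditional states, and purity is convex. This gives the first claim.

For $a\ne b$ we have $v_av_b\le1/2$ and $1-G_{ab}^2\le2(1-G_{ab})$. Comparing (3) and (4) gives the second claim.

Holevo's bound gives $I(i:\mathsf C|\mathsf B)\le\mathbb E_zS(\sigma^z)$. Put $u=1-\|\sigma^z\|$, which is at most $1-\operatorname{tr}[(\sigma^z)^2]$. Spreading the weight $u$ evenly over the remaining eigenvalues gives $S(\sigma^z)\le u\log(ed/u)$. This function is increasing and concave on $[0,1]$, so the third claim and Eq. (1) follow. ∎

For a partition $\mathcal P$, let $p_W$ be the marginal of $p$ on a block $W$, and let $\mathrm H$ denote Shannon entropy. The chain rule and Holevo's bound give
$$K:=\sum_W\mathrm H(p_W)-\mathrm H(p)\le\sum_WI(x_W:x_{W^c})\le\sum_WS(\rho_W).\tag{5}$$

## Appendix B: Proof of Theorem 1 and its corollaries

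Fix a partition attaining $s(R)$, and put
$$\bar\delta=\frac1n\sum_W\sum_{i\in W}\delta_i(W\setminus\{i\}).$$
The ball of radius $R$ around a site contains its block. Lemma A.1 and Eq. (5) therefore give
$$\varepsilon(R)\le d\,\bar\delta,\qquad K\le n\,s(R).\tag{6}$$
Write $\langle M\rangle=\langle\psi|M|\psi\rangle$. We bound $\|e^{\lambda M}\psi\|$ from both sides.

### 1. A lower bound from positivity

The next proposition is the main step. It applies Jensen's inequality to a sum over paths, as in the Donsker–Varadhan variational formula [15]. The paths are chosen to preserve each block marginal separately.

**Proposition B.1.** *For every sign-free state, every $0<t\le1$, and $\lambda=\log(1+t)$,*
$$\log\|e^{\lambda M}\psi\|\ge t\langle M\rangle+tn\bar\delta-3t^2n-K/2.$$

*Proof.* Let $J=d|+\rangle\langle+|$ be the all-ones matrix and let $\tau=t/d$. Then $e^{\lambda M}=\bigotimes_i(\mathbb 1+\tau J_i)$. The vector $\Phi(y)=\prod_W\sqrt{p_W(y_W)}$ has norm one, so
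$$\|e^{\lambda M}\psi\|\ge\langle\Phi|e^{\lambda M}|\psi\rangle=\sum_\pi w(\pi).$$
Here a path $\pi$ consists of an initial string $x$ and one choice at each site: either stay idle, or jump to a specified value, possibly the same one. If $y$ is the resulting string, then
$$w(\pi)=\psi(x)\,\tau^{\#\text{jumps}}\,\Phi(y)\ge0.$$
For any distribution $\mathcal Q$ on paths of positive weight, Jensen's inequality gives
$$\log\sum_\pi w(\pi)\ge\mathbb E_{\mathcal Q}\log\frac{w(\pi)}{\mathcal Q(\pi)}.\tag{7}$$

*The distribution on paths.* Draw $x\sim p$ and visit the sites once in a fixed order. Suppose site $i\in W$ has value $a$, and let $z$ be the current configuration of $W\setminus\{i\}$. Take the vector $v$ associated with $z$ in Appendix A, and set
$$\mathcal A=\{b:v_b\ge\tau\|v\|_1\},\qquad N=\sum_{b\in\mathcal A}v_b\ge(1-t)\|v\|_1.$$
If $a\notin\mathcal A$, stay idle. If $a\in\mathcal A$, jump to each $b\in\mathcal A$ with probability $\tau v_b/v_a$, and otherwise stay idle. The total jump probability is $u_a=\tau N/v_a\le1$.

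If the block has law $p_W$, then given $z$ the probability of a jump $a\to b$ is $\tau v_av_b$. This is symmetric in $a$ and $b$, so each update preserves $p_W$. Hence every block has law $p_W$ at every stage, although the joint law of the blocks changes. In particular $w(\pi)>0$ almost surely.

*The endpoints.* Their contribution to (7) is
$$\mathbb E\log\frac{\psi(x)}{p(x)}+\mathbb E\log\Phi(y)=\frac12\mathrm H(p)-\frac12\sum_W\mathrm H(p_W)=-\frac K2.$$

*The updates.* A jump $a\to b$ contributes $\log(v_a/v_b)$, which has mean zero by symmetry. Given $z$, idling contributes
$$-\sum_{a\in\mathcal A}v_a^2(1-u_a)\log(1-u_a)\ge\sum_{a\in\mathcal A}v_a^2u_a(1-u_a)=\tau N^2(1-\tau|\mathcal A|).$$
We have $\tau|\mathcal A|\le t$ and $\tau\|v\|_1^2=t\langle v|P_i|v\rangle\le t$. The last expression is therefore at least
$$t(1-t)^3\langle v|P_i|v\rangle\ge t\langle v|P_i|v\rangle-3t^2.$$
Averaging over $z$, using (4), and summing over sites proves the proposition. ∎

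### 2. Upper bounds

**Lemma B.2.** *Under hypothesis (a), with $\chi=(2\ell+1)^D$,*
$$\log\|e^{\lambda M}\psi\|\le\lambda\langle M\rangle+\chi\lambda^2n/4.$$

*Proof.* Color the sites with $\chi$ colors so that sites of equal color are more than $\ell$ apart. Measure the commuting projectors $P_i$. Within a color class of size $n_j$, the outcomes are independent bits. Hölder's inequality over the colors, followed by Hoeffding's lemma, gives
$$\log\mathbb E\,e^{2\lambda(M-\langle M\rangle)}\le\frac1\chi\sum_j\frac{(2\lambda\chi)^2n_j}{8}=\frac{\chi\lambda^2n}2.$$
Since $\|e^{\lambda M}\psi\|^2=\mathbb E\,e^{2\lambda M}$, the claim follows. ∎

For ground states we integrate a bound on a tilted mean, as in Herbst's argument [16].

**Lemma B.3.** *Under hypothesis (b), for $0\le\lambda\le1/k$ and $h>0$,*
$$\log\|e^{\lambda M}\psi\|\le\lambda\langle M\rangle+n\lambda\,m(h)+\frac{nkg\lambda^3}{3h}.$$

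*Proof.* Let $E$ be the ground energy of $H$, and let $\langle\cdot\rangle_\lambda$ denote expectation in the normalized state $e^{\lambda M}\psi$. This state is an eigenvector of $e^{\lambda M}He^{-\lambda M}$ with eigenvalue $E$. Taking the Hermitian part gives
$$E=\big\langle\cosh(\lambda\operatorname{ad}_M)H\big\rangle_\lambda,\qquad\operatorname{ad}_M=[M,\cdot\,].$$
On operators supported in $X$, the map $\operatorname{ad}_M$ preserves the support and has norm at most $|X|$. Since $\cosh u-1\le u^2$ on $[0,1]$,
$$\langle H\rangle_\lambda-E\le\lambda^2\sum_X|X|^2\|H_X\|\le nkg\lambda^2.$$
By the variational principle,
$$\langle H\rangle_\lambda-h\langle M\rangle_\lambda\ge\langle\psi_h|H-hM|\psi_h\rangle\ge E-h\big(\langle M\rangle+nm(h)\big).$$
Combining the two inequalities,
$$\frac{\mathrm d}{\mathrm d\lambda}\log\|e^{\lambda M}\psi\|=\langle M\rangle_\lambda\le\langle M\rangle+nm(h)+\frac{nkg\lambda^2}h.$$
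Integration proves the lemma. ∎

### 3. Combining the bounds

*Proof of Theorem 1.* We use $\lambda\le t$, $\langle M\rangle\ge0$ and $\bar\delta\le1$. Let $s\ge s(R)$ be positive.

For (a), Proposition B.1, Lemma B.2 and Eq. (6) give
$$\bar\delta\le\frac s{2t}+(3+\chi/4)\,t.$$
Taking $t=\sqrt s$ gives $\bar\delta\le(4+\chi)\sqrt s$, which also holds trivially if $s>1$.

It remains to bound $s(R)$. For a block $W$, let $T$ be the surrounding shell of width $\ell$, and let $Z$ be the remaining sites. Purity and $\rho_{WZ}=\rho_W\otimes\rho_Z$ imply
$$S(\rho_W)\le S(\rho_W)+S(\rho_Z)=S(\rho_T)\le|T|\log d.$$
A partition into boxes with sides $\Theta(R)$ gives $s(R)=O(1/R)$, which proves (a).

For (b), Lemma B.3 gives, for $t\le1/k$,
$$\bar\delta\le\frac s{2t}+3t+m(h)+\frac{kgt^2}{3h}.$$
Taking $t=h=\sqrt s$ proves (2). If $\sqrt s>1/k$, then (2) is trivial.

Finally, suppose the gap is at least $\gamma$. Let $|j\rangle$ and $E_j$ be the eigenvectors and energies of $H-hM$. Perturbation theory gives
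$$n\,m'(h)=2\sum_{j>0}\frac{|\langle j|M|0\rangle|^2}{E_j-E_0}\le\frac2{\gamma^2}\sum_{j>0}(E_j-E_0)|\langle j|M|0\rangle|^2=\frac{\langle0|[M,[H,M]]|0\rangle}{\gamma^2}\le\frac{nkg}{\gamma^2}.$$
Integrating from $m(0)=0$ completes the proof. ∎

*Proof of Corollary 1.* Use Appendix A with $\mathsf B$ the punctured ball. Set $r_{i,a}(x)=v_a/v_{x_i}$, or zero if $v_{x_i}=0$. The error at site $i$ is at most
$$\mathbb E_z\sum_{a,b}v_av_b\sum_cF_b(c)\,|F_a(c)-F_b(c)|\le\mathbb E_z\sum_{a,b}v_av_b\sqrt{2(1-G_{ab})}\le d\sqrt{2\varepsilon_i}.$$
Both steps use Cauchy–Schwarz, and the second also uses (3). Now average over $i$. With one-hot inputs, a single ReLU unit computes the indicator of a configuration of the ball, which gives the stated size. ∎

*Proof of Corollary 2.* Tile each torus by translates of $\mathsf A$, with smaller boxes left over at the edges. Regard each tile as one qudit, padding dimensions as needed. Theorem 1(a) and translation invariance give $\varepsilon_{\mathsf A}(\mathsf B_R)\le C_{\mathsf A}R^{-1/2}$ on all sufficiently large tori, where $\mathsf B_R$ is the shell of width $R$ around $\mathsf A$.

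This quantity is continuous in the reduced state on $\mathsf A\cup\mathsf B_R$, so the bound also holds for $\omega$. Equation (3) holds for its conditional states too, and gives
$$\Big|\omega(|a\rangle\langle b|)-\mathbb E\sqrt{\mu(a|x_{\mathsf B_R})\,\mu(b|x_{\mathsf B_R})}\Big|=\mathbb E\,v_av_b(1-G_{ab})\le\sqrt{\varepsilon_{\mathsf A}(\mathsf B_R)}.$$
Let $R\to\infty$ and apply martingale convergence and bounded convergence. ∎

## Appendix C: Proof of Theorem 2

Notation in each of the remaining appendices is local to it.

*The state.* Place a gate at each point of an $L\times L$ grid. Wires enter from the left and from below, and leave to the right and above. Each wire carries a symbol in $[q]$, with $q=16$. A gate site $u$ stores a permutation $\theta_u$ of $[q]^2$. Boundary sites store the $2L$ input symbols $a$ and the $2L$ output symbols. The gate sites are the interior sites. If $U_\theta$ is the map computed by the circuit, set
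$$|\psi\rangle\propto\sum_{a,\theta}|a,\theta,U_\theta(a)\rangle.$$
This is a non-negative tensor network of bond dimension $q$.

*Conditional correlations.* The gates are independent and uniform under $p$. Given all sites except gate $i$, we can find its input pair by running the circuit forward, and its output pair by running it backward. Then $\theta_i$ is uniform on the fraction $q^{-2}$ of permutations that map one pair to the other. Hence $I(i:\mathsf C|\mathsf B)=2\log q=8\log2$.

*A change of basis.* Up to normalization, $\psi$ is obtained by placing $\sum_h|hh\rangle$ on each wire and applying a linear map $T_u$ at each site. At boundary sites $T_u$ is the identity. The permutation representation on $[q]^2$ is the sum of the trivial representation and an irreducible one. Schur orthogonality therefore gives, at a gate,
$$T_u^\dagger T_u\propto\Pi\otimes\Pi+\frac{(\mathbb 1-\Pi)\otimes(\mathbb 1-\Pi)}{q^2-1},\qquad\Pi=|{+}{+}\rangle\langle{+}{+}|,$$
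where the two factors are the input pair and the output pair.

Choose a real orthonormal basis $|k\rangle$ on each wire, with label $0$ for $|+\rangle$. By polar decomposition, $\psi$ is equivalent under single-site isometries to $\sum_k\sqrt{\pi(k)}|k\rangle$, where each site holds the labels of its wires. Under $\pi$ the inputs are uniform. Each gate sends $(0,0)$ to $(0,0)$, and any other pair to a uniform nonzero pair. This is the Markov chain familiar from operator spreading in random circuits [17].

Let $X$ and $Y$ share no wire. Since $\pi$ is a product of site weights, fixing the labels $k_{\partial X}$ and $k_{\partial Y}$ on their boundary wires makes the state a product over $X$, $Y$ and the rest. Each label is stored at both ends of its wire. Thus $I(X:Y)$ equals the classical mutual information $I_\pi(k_{\partial X}:k_{\partial Y})$.

*A contour bound.* Give each gate an independent uniform nonzero pair as its proposed output. Call a wire open if its proposed label, or its input label, is nonzero. Call a gate active if an open directed path reaches it from an input. We sample $\pi$ by letting active gates emit their proposals and the other gates emit $(0,0)$.

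Call a gate $r$-active if it ends an open directed path that either starts at an input or has length $r$. This depends only on the randomness within distance $r$. Every active gate is $r$-active.

Suppose $u$ is $r$-active but not active. Take the set of gates with an open path to $u$ and fill in its holes. The boundary of this set is a dual circuit around $u$ of some length $j\ge2r$. Every gate has two incoming and two outgoing wires, so exactly $j/2$ of the boundary wires enter the set. All of these are closed.

Any specified $j/2$ wires are all closed with probability at most $q^{-j/2}$, since two wires leaving one gate are never both closed. There are at most $j3^j$ circuits of length $j$ around $u$. The event therefore has probability at most
$$\sum_{j\ge2r}j(3/4)^j=O(e^{-c'r}).$$

Take $r=\lfloor\operatorname{dist}(X,Y)/2\rfloor-2$, the claim being trivial at bounded distance. Replacing "active" by "$r$-active" makes $k_{\partial X}$ and $k_{\partial Y}$ independent, and changes them with probability $O(ne^{-c'r})$. Continuity of entropy on $O(n)$ symbols proves the first claim. ∎

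## Appendix D: Proof of Theorem 3

### 1. Construction

Take a bipartite graph with $N$ *variables* of degree 32 and $m=4N$ *checks* of degree 8, so that $n=5N$. Require every set $S$ of at most $\alpha m$ checks to have at least $6|S|$ neighbors. Random biregular graphs have this property for an absolute constant $\alpha>0$ [18].

Let $q$ be a sufficiently large fixed prime. Let $\nu$ be the law on $\mathbb F_q$ that is uniform with probability $1/q$ and zero otherwise. Put
$$r=\frac1q\Big(\sum_y\sqrt{\nu(y)}\Big)^2\le\frac4q.$$

Each edge carries a hidden symbol in $\mathbb F_q$. To each basis state $x_u$ of a vertex $u$ we assign a non-negative vector $A_{x_u}$ on its edges. The *regular* basis states are as follows.

- At a variable they are pairs $a,b\in\mathbb F_q^{32}$, with $A_{a,b}=q^{-33/2}\sum_{s\in\mathbb F_q}|sa+b\rangle$.
- At a check they are pairs $c\in\mathbb F_q^8$ and $y\in\mathbb F_q$, with $A_{c,y}=[q^8(1-r)]^{-1/2}\sum_h\sqrt{\nu(y-c\cdot h)}\,|h\rangle$.

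For $s\ne s'$, the map $(a,b)\mapsto(sa+b,s'a+b)$ is a bijection. For $h\ne h'$, the value $c\cdot(h-h')$ is uniform when $c$ is. At a vertex of degree $\Delta$ it follows that
$$\sum_{\text{regular}}AA^{\mathsf T}=\mathbb 1+\tau^\Delta J^{\otimes\Delta},\qquad\tau_{\rm var}^{32}=(q-1)q^{-32},\qquad\tau_{\rm chk}^8=\frac r{1-r},$$
where $J$ is the $q\times q$ all-ones matrix.

Add one more basis state for each nonempty proper subset $S$ of the incident edges and each assignment $w$ to the other edges. Its vector is $\tau^{|S|/2}\sum_{h_S}|h_S,w\rangle$. The sum over all basis states now factorizes:
$$\sum_{x_u}A_{x_u}A_{x_u}^{\mathsf T}=\Gamma_u^{\otimes\Delta},\qquad\Gamma_u=\mathbb 1+\tau_uJ.\tag{8}$$

Define $\psi(x)\propto\sum_h\prod_uA_{x_u}(h)\ge0$. To prepare it, first create the normalized state $(\Gamma_{\rm var}^{1/2}\otimes\Gamma_{\rm chk}^{1/2})\sum_h|hh\rangle$ on each edge. Then apply $\sum_{x_u}|x_u\rangle\langle A_{x_u}|(\Gamma_u^{-1/2})^{\otimes\Delta}$ at each vertex. This map is an isometry by (8).

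### 2. The measurement distribution

The law $p$ is the $x$-marginal of
$$\Pr(x,h,h')\propto\prod_uA_{x_u}(h)A_{x_u}(h').$$
By (8), the pairs $(h_e,h'_e)$ are independent, and
$$\Pr(h_e\ne h'_e)\le q\,\tau_{\rm var}\tau_{\rm chk}=O(q^{-3/32}).$$
Given $(h,h')$, the $x_u$ are independent.

Call a vertex *ordinary* if $h=h'$ on its edges, its outcome is regular, and all entries of its vector $a$ or $c$ are nonzero. Given the first condition, the others fail with probability $O(\tau_u+1/q)$. So a vertex fails to be ordinary with probability at most $\eta=O(q^{-3/32})$.

These events are independent on each side of the graph. By the Chernoff bound, the set $\mathcal E$ of non-ordinary vertices has size at most $2\eta n$, except with probability $e^{-\Omega(n)}$. Call this the good event.

On the good event, let $V'$ consist of the variables in $\mathcal E$ and the neighbors of checks in $\mathcal E$. By a fixed rule, choose a largest set $C_0$ of at most $\alpha m$ checks that has at most $5|C_0|$ neighbors outside $V'$. Expansion gives
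$$|C_0|\le|V'|\le16\eta n\le\alpha m/2.$$
Let $V_0$ be $V'$ together with the neighbors of $C_0$. Let $V_1$ and $C_1$ be the remaining variables and checks.

By maximality, every nonempty $S\subseteq C_1$ with $|S|\le\alpha m/2$ has more than $5|S|$ neighbors in $V_1$. Since $S$ has only $8|S|$ edges, one of these neighbors is adjacent to exactly one check of $S$. Taking $|S|=1$ also shows that every check in $C_1$ is ordinary.

Let $\xi$ record $\mathcal E$, the values $(h,h')$ on edges at $V_0$, and all of $x$ except $y=(y_j)_{j\in C_1}$. Off the good event, let $\xi$ record $\mathcal E$ and all of $x$.

Given a good $\xi$, the hidden symbols at $v\in V_1$ equal $s_va_v+b_v$ for a unique $s_v$. The weight of $(s,y)$ is proportional to $\prod_{j\in C_1}\nu(y_j-c_j\cdot h)$. Consequently
$$y=Qs+w_\xi+e,\qquad Q_{jv}=c_{jv}a_{jv},\tag{9}$$
where $s$ is uniform, $e\sim\nu^{\otimes C_1}$, and $w_\xi$ is efficiently computable from $\xi$. We record three facts.

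- Any $\alpha m/2$ or fewer rows of $Q$ are linearly independent, by the unique-neighbor property.
- Summing over $y$ shows that $\Pr(\xi)$ does not depend on the nonzero values $c_{jv}$ for $j\in C_1$.
- Let $x^-$ be $x$ with every $y$-coordinate deleted. At most $2^nq^{O(\eta)n}$ good values of $\xi$ are compatible with a given $x^-$, with an absolute implied constant.

### 3. Long-range conditional correlations

Take $\beta=\alpha/5$. For a check $j$, let $Y_j$ be its $y$-coordinate, or a blank if its outcome is not regular. The chain rule gives
$$I(j:\mathsf C_j|\mathsf B_j)\ge\mathrm H(Y_j\,|\,x_{\mathsf B_j},x_j^-)-\mathrm H(Y_j\,|\,x^-,Y_{\ne j}).$$
In the first term, condition further on $\xi$. If $\xi$ is good and $j\in C_1$, linear independence in (9) makes $Y_j$ uniform. So the first terms sum to at least $(m-O(\eta)n)\log q$.

The second terms sum to at most
$$\mathrm H(Y|x^-)\le\mathrm H(\xi|x^-)+\mathrm H(Y|\xi)\le(N+O(\eta)n)\log q+O(n).$$
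Here we used (9) and $\mathrm H(\nu)=O(1)$. For large $n$, the implied constants are independent of $q$. Since $N=m/4$, the total CMI is at least $(m/2)\log q\ge n$ when $q$ is large. This proves the first claim.

### 4. Hardness of representation

Suppose a circuit of size $2^{o(n)}$ computes amplitudes $f$ whose normalized state has overlap at least $\epsilon=2^{-o(n)}$ with $\psi$. Put $\tilde p=|f|^2/\|f\|^2$, so that $\sum_x\sqrt{p\tilde p}\ge\epsilon$. Strings with $\tilde p<\epsilon^2p/4$ contribute at most $\epsilon/2$ to this sum. Cauchy–Schwarz then gives
$$\Pr_{x\sim p}\big[\tilde p(x)\ge\epsilon^2p(x)/4\big]\ge\epsilon^2/4.$$

The string $x$ is a function of $(\xi,y)$, so $p(x)\ge\Pr(\xi)\Pr(y|\xi)$. Except with probability $e^{-\Omega(n)}$, the value of $\xi$ is good and $e$ has at most $2m/q$ nonzero entries. In that case, for large $q$,
$$\Pr(y|\xi)\ge q^{-N}\prod_j\nu(e_j)\ge q^{-m/3}.$$

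For good $\xi$, consider the test that accepts $y$ when
$$\tilde p(x(\xi,y))\ge\tfrac14\epsilon^2\,\Pr(\xi)\,q^{-m/3}.$$
Averaged over $\xi$, it accepts the true $y$ with probability at least $\epsilon^2/4-e^{-\Omega(n)}$. By Markov's inequality and the count of compatible $\xi$, it accepts a uniform $y$ with probability at most
$$4\epsilon^{-2}\,q^{m/3}\,q^{-m+O(\eta)n}\,2^n\le4\epsilon^{-2}q^{-m/2}.$$

Fix all of $\xi$ except the coefficients $c_{jv}$ with $j\in C_1$ and $v\in V_1$, in a way that retains this advantage. Given a challenge $(Q,y^*)$, set $c_{jv}=Q_{jv}/a_{jv}$ and test $y=y^*+w_\xi$. The threshold does not depend on $Q$, so it can be built into the circuit. This distinguisher has size $2^{o(n)}$ and advantage $2^{-o(n)}$, contrary to the assumption. ∎

## Appendix E: Proof of Theorem 4

*The Hamiltonian.* All vectors lie in $\mathbb F_2^{2L}$. Site $0$ stores a vector $h_0$. Site $z\in\{1,\dots,L\}$ stores vectors $g_z,f_z$ and a bit $y_z$. Site $L+1$ stores vectors $g_{L+1},c$. Unused basis states at the end sites receive an energy penalty of one. Change variables by
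$$h_z=h_0+g_1+\dots+g_z,\qquad e=c+h_{L+1},\qquad\epsilon_z=y_z+f_z\cdot(h_z+e).$$

In the variables $(h,f,\epsilon,e)$, consider the following groups of permutations of the basis, where $u$ ranges over all vectors.

1. For $0\le z\le L+1$, the shifts $h_z\mapsto h_z+u$.
2. For $2\le z\le L$, the group generated by $(f_z,\epsilon_z)\mapsto(f_z+f_{z-1},\epsilon_z+\epsilon_{z-1})$.
3. The shifts $(f_1,\epsilon_1)\mapsto(f_1+u,\epsilon_1+u\cdot e)$.

For each group, include the term $\mathbb 1-\Pi$, where $\Pi$ is the average over the group. Add the diagonal projector $V$ onto $\epsilon_L=1$. All these terms are stoquastic.

They also act on neighboring sites. Move 1 involves only sites $z$ and $z+1$. Move 2 adds $y_{z-1}+f_{z-1}\cdot g_z$ to $y_z$. Move 3 adds $u\cdot(h_0+g_1)$ to $y_1$. Finally, $\epsilon_L=y_L+f_L\cdot(c+g_{L+1})$.

*An auxiliary bound.* In the East model on a finite path, each bit is resampled uniformly at rate one whenever its left neighbor is $1$, and the first bit is unconstrained. Its stationary law is uniform, and its gap is at least a constant $\gamma_0\in(0,1]$ independent of the length [19].

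Let $G$ be minus its generator and $\Omega$ its uniform ground state. The projector $V$ onto the last bit being $1$ has expectation $1/2$ in $\Omega$. Hence
$$G+V\ge\gamma_0\big(\mathbb 1-|\Omega\rangle\langle\Omega|+V\big)\ge\gamma_0(1-2^{-1/2})\ge\gamma_0/4.\tag{10}$$
If the first bit is frozen, (10) still holds on nonzero strings. Indeed, the leftmost $1$ is conserved, and either it is the last bit or the bits to its right form an East model.

The bound (10) also survives the presence of extra variables, provided the moves act on the distinguished bits independently of them. To see this, replace a vector by its norms over the extra variables. By Cauchy–Schwarz this cannot increase the energy.

*The gap.* The terms of type 1 act on separate tensor factors $h_z$. They have gap one and force each $h_z$ to be uniform. The remaining terms preserve three sectors.

- If $e\ne0$, move 3 resamples $\epsilon_1$, so (10) applies to $\epsilon$.
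- If $e=0$ and $\epsilon\ne0$, the frozen version of (10) applies to $\epsilon$.
- If $e=0$ and $\epsilon=0$, take the Fourier transform in $f$, with dual variables $\chi_z$. Move 2 becomes $\chi_{z-1}\mapsto\chi_{z-1}+\chi_z$, and the term of type 3 becomes the projector onto $\chi_1\ne0$. The set of coordinates $j$ for which the string $(\chi_{z,j})_z$ is nonzero is conserved. If this set is nonempty, the mirror image of the frozen bound applies to any one such string. Otherwise $\chi=0$, which is a single state of energy zero.

The gap is therefore at least $\gamma_0/4$. The unique ground state is the uniform superposition over configurations with $e=0$ and $\epsilon=0$.

*The conditional correlations.* Given the sites $1,\dots,L$, the vector $h_0$ is uniform subject to $L$ linear equations. It thus has at least $L$ bits of entropy. The last site then determines it through $h_0=c+g_1+\dots+g_{L+1}$. Hence $I(\mathsf A:\mathsf C|\mathsf B)\ge L\log2$. ∎

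## References

[1] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[2] T.-H. Yang, M. Soleimanifar, T. Bergamaschi and J. Preskill, *When can classical neural networks represent quantum states?*, arXiv:2410.23152.

[3] A. Bene Watts, D. Gosset, Y. Liu and M. Soleimanifar, *Quantum advantage from measurement-induced entanglement in random shallow circuits*, arXiv:2407.21203.

[4] M. McGinley, W. W. Ho and D. Malz, *Measurement-induced entanglement and complexity in random constant-depth 2D quantum circuits*, arXiv:2410.23248.

[5] M. B. Hastings, *How quantum are non-negative wavefunctions?*, arXiv:1506.08883.

[6] C.-J. Lin, W. Ye, Y. Zou, S. Sang and T. H. Hsieh, *Probing sign structure using measurement-induced entanglement*, arXiv:2205.05692.

[7] L. Zou and J. Haah, Phys. Rev. B **94**, 075151 (2016).

[8] M. B. Hastings, J. Stat. Mech. P08024 (2007).

[9] OpenAI, *A two-dimensional area law from a global spectral gap*, preprint, github.com/openai/math (2026).

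[10] K. Van Acoleyen, M. Mariën and F. Verstraete, Phys. Rev. Lett. **111**, 170501 (2013).

[11] B. Applebaum, I. Damgård, Y. Ishai, M. Nielsen and L. Zichron, *Secure arithmetic computation with constant computational overhead*, CRYPTO 2017.

[12] X. Gao and L.-M. Duan, Nat. Commun. **8**, 662 (2017).

[13] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy and U. Vazirani, *Local tests of global entanglement and a counterexample to the generalized area law*, FOCS 2014.

[14] M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof, Phys. Rev. A **16**, 1782 (1977).

[15] M. D. Donsker and S. R. S. Varadhan, Proc. Natl. Acad. Sci. USA **72**, 780 (1975).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[17] A. Nahum, S. Vijay and J. Haah, Phys. Rev. X **8**, 021014 (2018).

[18] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008), Chapter 8.

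[19] D. Aldous and P. Diaconis, J. Stat. Phys. **107**, 945 (2002); N. Cancrini, F. Martinelli, C. Roberto and C. Toninelli, Probab. Theory Relat. Fields **140**, 459 (2008).
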